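# STRONG STABILITY OF NASH EQUILIBRIUM FOR EVERY NUMBER OF AGENTS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identical agents are placed on a line. Each chooses a nonnegative number to minimize a strongly convex quadratic cost that depends on the choices of the agents within distance $r$. For one fixed, large $r$, it is shown that no algorithm can decide from the rational interaction coefficients whether the Nash equilibrium is strongly stable for every number of agents. Equivalently, it is undecidable whether all principal minors of a banded scalar Toeplitz matrix are positive. This remains so for games that are arbitrarily close to a fixed monotone game and have uniformly invertible Jacobians.

**Keywords:** *Nash equilibrium, strong stability, variational inequalities, P-matrices, Toeplitz matrices, undecidability*

## 1 Introduction

An equilibrium model with many agents is usually specified by a short rule saying how neighbors affect each other. One wants to read off from that rule whether equilibrium is unique and stable, whatever the size of the population. This paper shows that no general procedure can do so, even for identical agents with one decision variable each.

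By a *rule of range $r$* we mean real numbers $h_d$, $d\in\mathbb Z$, with $h_0=1$ and $h_d=0$ for $|d|>r$. In the associated game with $N$ agents and *tilt* $v\in\mathbb R^N$, agent $k$ chooses $x_k\ge0$ to minimize

$$\tfrac12x_k^2+x_k\sum_{j\ne k}h_{k-j}x_j-v_kx_k .\tag{1.1}$$

This is the linear-quadratic network game of [2], played on a line. Let $H=[h_{k-j}]_{k,j\in\mathbb Z}$, and let $H_N$ be its section on $\{1,\dots,N\}$. The Nash equilibria form the set

$$E_N(v)=\{x\ge 0\mid H_Nx-v\ge0,\ \ x\cdot(H_Nx-v)=0\},\qquad\text{with } 0\in E_N(0).\tag{1.2}$$

**Definition 1.1** (strong stability). *The game with $N$ agents is strongly stable if there are neighborhoods $V$ and $X$ of $0$ such that $v\mapsto E_N(v)\cap X$ is single-valued and Lipschitz continuous on $V$. The rule is stable if this holds for every $N$.*

For a given $N$ this is Rockafellar's notion [16, Definition 3.3], whose requirement of local optimality is automatic here. The Lipschitz constants may depend on $N$. For one game at a time, the following test is classical.

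**Theorem 1.2** (criterion for a fixed number of agents). *The following are equivalent:*

(a) *the game with $N$ agents is strongly stable;*

(b) *$E_N(v)$ is a singleton for every $v$;*

(c) *all principal minors of $H_N$ are positive;*

(d) *no $u\ne0$ satisfies $u_k(H_Nu)_k\le0$ for all $k$.*

The equivalence of (b) and (c) goes back to [17]; for this and for (d), see [7, Theorems 3.3.4 and 3.3.7]. Condition (a) joins them because $E_N$ is positively homogeneous, and is piecewise linear when single-valued.

Rockafellar sought a pointwise criterion in terms of linear algebra. In our setting, Conjecture 3.5 of [16] proposes the nonsingularity of $H_N$. Theorem 1.2 already shows that more is needed, as with $N=2$ and $h_{\pm1}=2$. Exact criteria for individual problems with more general constraints are available in [15] and [10]. They involve a combinatorial search, and deciding (c) for an arbitrary matrix is co-NP-complete [8].

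Translation invariance gives reason to hope for something better. A symmetric rule, which defines a potential game, is stable exactly when its symbol $\sum_d h_de^{id\theta}$ is nonnegative. Nonnegativity of the real part of the symbol makes any rule monotone and stable; see [13] for sufficient conditions on general networks. Even nonnegativity of *all* minors of $H$, principal or not, is determined by the zeros of one polynomial [1]. Our result is that stability itself has no test of this kind, or of any other.

**Theorem 1.3** (encoding of the halting problem). *There are an integer $r$ and a rule $h^0$ of range $r$, with $u\cdot H^0_Nu>0$ for all $N$ and all $u\neq0$, for which the following holds. From any Turing machine and any rational $\varepsilon>0$ one can compute a rational rule $h$ of range $r$, with $\max_d|h_d-h^0_d|\le\varepsilon$, such that:*

(a) *if the machine does not halt on the empty tape, all principal minors of every $H_N$ are positive;*

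(b) *if it halts, $H_N$ has a negative principal minor for all large $N$;*

(c) *in both cases every $H_N$ is nonsingular, and $\sup_N\|H_N^{-1}\|<\infty$.*

*In particular, stability of rational rules of range $r$ is undecidable.*

By (c), the conditions proposed in [16] hold uniformly in $N$ for all these games. The range $r$ produced by the proof is enormous.

Hardness results are known for other systems generated by a local rule. They include boundedness of matrix products [4], spectral gaps of quantum spin chains [3], and existence of pure equilibria in finite games on regular graphs [9]. In those problems a computation can be stored in a state vector or in a large local alphabet. Here each site carries one real number, and all sites obey the same quadratic rule. The main task is therefore to make identical agents take on different roles. A comparable difficulty for a single tile was overcome by different methods in [11].

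Section 2 encodes computation in a chain whose variables are allowed to have different roles. Section 3 constructs a translation-invariant interaction that forces a periodic pattern. Section 4 uses the pattern to assign the roles, and proves that no other configuration can cause instability.

## 2 Computation in a chain

A chain consists of cells $t\in\mathbb Z$. Each cell holds a *source* $y_{t0}$ and *registers* $y_{t1},\dots,y_{tm}$.

**Definition 2.1** (chains). *Let $J$ be a skew-symmetric $m\times m$ matrix. A $(J,\varepsilon)$-chain is a matrix $B=B^0+B^1$, indexed by $\mathbb Z\times\{0,\dots,m\}$ and invariant under shifts of $t$, such that:*

- *$B^0$ is block diagonal, with the block $0\oplus(I+J)$ in each cell;*
- *$B^1$ is symmetric, its entries are at most $\varepsilon$ in absolute value, and its diagonal entries are all equal;*
- *an off-diagonal entry of $B^1$ between $(t,i)$ and $(t',j)$ vanishes unless $i\ne j$ and $|t-t'|\le1$.*

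For finitely supported $y$, put

$$\Psi_B(y)=y\cdot By+\sum_t\sum_{i=1}^m|y_{ti}(By)_{ti}|.\tag{2.1}$$

**Definition 2.2** (safe and unsafe chains). *A chain is safe if $\Psi_B$ and $\Psi_{B^T}$ are nonnegative. It is unsafe if there is a periodic $y$ with*

$$y_{t0}=1,\qquad J_{ij}y_{ti}y_{tj}=0\quad\text{for all }t\text{ and all }i,j\ge1,\tag{2.2}$$

*for which the sum of $y_{ti}(By)_{ti}$ over all variables in one period is negative.*

We first recall how Post's correspondence problem is expressed by matrix products. The arithmetic encoding is Paterson's [14].

**Lemma 2.3** (matrix products). *There are an integer $n$ and a set $\mathcal L$ of binary words with the following properties. No word of $\mathcal L$ is a proper suffix of another, and the only word of $\mathcal L$ occurring in the periodic repetition of $w\in\mathcal L$ is $w$. From a Turing machine one can compute integer $n\times n$ matrices $A_0,A_1$ with zero diagonals, and vectors $b,\gamma,\rho\in\mathbb Z^n$, such that, with $A_w=A_{w_l}\cdots A_{w_1}$ for $w=w_1\cdots w_l$:*

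(a) *$\rho\cdot A_wb=1$ for $w\in\mathcal L$, while $\rho\cdot A_wb=\gamma\cdot A_wb=0$ for $w\notin\mathcal L$;*

(b) *the machine halts if and only if $\gamma\cdot A_wb=0$ for some $w\in\mathcal L$.*

**Proof.** Apply the standard reduction [12, Section 8.5] to a fixed universal machine. It produces pairs of words $(U_i,V_i)$, $i=1,\dots,\ell$, over $\{1,2\}$, with $\ell$ fixed. The given machine halts exactly when $U_{i_1}\cdots U_{i_s}=V_{i_1}\cdots V_{i_s}$ for some nonempty sequence of indices.

Let $\mathcal L$ consist of the words $11\,0^{i_1}1\,0^{i_2}1\cdots0^{i_s}11$ encoding nonempty index sequences. These contain $11$ only at their two ends, which gives the stated properties of $\mathcal L$.

Take a deterministic automaton for $\mathcal L$ and let it carry a vector $(X,Y,1)$, initially $(0,0,1)$. On completing a block $0^i1$ it appends $U_i$ and $V_i$ to the ternary expansions of $X$ and $Y$. This update is linear in the vector. With one copy of $\mathbb Z^3$ for each state, the two letters therefore act by matrices $A_0,A_1$. Let $b$ be the initial vector, and let $\gamma$ and $\rho$ read $X-Y$ and the third coordinate in the accepting states.

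To get zero diagonals, let the automaton also record the parity of the number of letters read. $\square$

**Theorem 2.4** (halting and safety). *There is a fixed skew-symmetric integer matrix $J$ such that, from any Turing machine and rational $\varepsilon>0$, one can compute a rational $(J,\varepsilon)$-chain that is unsafe if the machine halts and safe otherwise.*

**Proof.** Take the data of Lemma 2.3 and a small rational $\lambda>0$. All constants below can be computed from those data, and hence so can a sufficiently small $\lambda$.

*Construction.* Write $c_t$ for the source. The registers include vectors $z_t^0,z_t^1\in\mathbb R^n$ and numbers $p^0_{tij},p^1_{tij}$ for $1\le i,j\le n$. We call $(z^0_{ti},z^1_{ti})$ and $(p^0_{tij},p^1_{tij})$ *pairs*. The matrix $J$ has the entries $8$ and $-8$ between the two members of each pair, and is otherwise zero.

Put $z_t=z_t^0+z_t^1$. Let $Ey$ list the residuals

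$$\begin{gathered}z_t-\lambda(A_0z^0_{t-1}+A_1z^1_{t-1}+c_tb),\\ p^0_{tij}-\lambda z^0_{ti},\qquad p^1_{tij}-\lambda z^1_{tj},\qquad \lambda\,\gamma\cdot z_t,\end{gathered}\tag{2.3}$$

and let $(Ry)_t=\lambda^2\rho\cdot z_t$. The diagonal entries of $Q=E^TE-R^TR$ are $d_0$ at the source and $1+d_i$ at the registers, with all $d_i=O(\lambda^2)$.

To equalize them, let $\sigma=\max_i d_i\ge0$. By the four-square theorem we can write $(\sigma-d_i)/(1+\sigma)=\sum_{l=1}^4s_{il}^2$ with rational $s_{il}$. For each variable $y_{ti}$ introduced so far, including the source, add four unpaired registers $o_{til}$. Append to $E$ the residuals

$$\sqrt{1+\sigma}\,(o_{til}-s_{il}y_{ti}).$$

The enlarged $Q$ is rational. Its diagonal is $\sigma$ at the source and $1+\sigma$ at every register.

Define $B$ to have skew part $J$ in each cell and quadratic form

$$y\cdot By=|Ey|^2-|Ry|^2-2\sum_tz_t^0\cdot z_t^1 .\tag{2.4}$$

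The entries of $B^1=B-B^0$ are then $O(\lambda)$. Since $A_0$ and $A_1$ have zero diagonals, no residual involves the same variable in two different cells. Thus $B$ is a $(J,\varepsilon)$-chain for small $\lambda$, and $m$ and $J$ depend only on $n$.

Given letters $w_t\in\{0,1\}$, bounded sources $c_t$, and $\lambda\|A_j\|\le\frac12$, define

$$\hat z_t=\sum_{s\le t}\lambda^{t-s+1}c_s\,A_{w_s\cdots w_{t-1}}b .\tag{2.5}$$

This sequence satisfies $\hat z_t=\lambda(A_{w_{t-1}}\hat z_{t-1}+c_tb)$. For each $t$, at most one word in the sum belongs to $\mathcal L$.

*Suppose the machine halts.* Let the letters repeat a word $w\in\mathcal L$ with $\gamma\cdot A_wb=0$, and take $c_t=1$. Then $\gamma\cdot\hat z_t=0$ for all $t$, while $\rho\cdot\hat z_t\neq0$ once in each period. Put $z_t^{w_t}=\hat z_t$ and $z_t^{1-w_t}=0$, and choose the other registers to make $Ey=0$. One member of every pair vanishes, so (2.2) holds. By (2.4) the sum over a period is negative, and the chain is unsafe.

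*Suppose the machine does not halt.* Let $y$ have finite support. Let $\Pi$ be the sum of $|y_ky_{k'}|$ over all pairs $(k,k')$, and put $\Delta=|Ey|^2+\Pi$.

Choose $w_t$ so that $|z_t^{w_t}|_\infty\ge|z_t^{1-w_t}|_\infty$. If $i$ and $j$ attain the maximum norms of $z_t^0$ and $z_t^1$, then

$$\lambda|z_t^{1-w_t}|_\infty\le|p^0_{tij}p^1_{tij}|^{1/2}+|p^0_{tij}-\lambda z^0_{ti}|+|p^1_{tij}-\lambda z^1_{tj}|.$$

Hence $z$ satisfies the recurrence for $\hat z$ with an error of $\ell^2$ norm at most $C\sqrt\Delta$. The recurrence is a contraction, so $|z-\hat z|\le 2C\sqrt\Delta$.

For $w\in\mathcal L$, the number $\gamma\cdot A_wb$ is now a nonzero integer. Therefore $|\rho\cdot\hat z_t|\le|\gamma\cdot\hat z_t|$ for every $t$. Since $\lambda\,\gamma\cdot z_t$ is one of the residuals, it follows that

$$|Ry|\le C'\lambda\sqrt\Delta .\tag{2.6}$$

Order each pair so that $|y_k|\le|y_{k'}|$. For either $B$ or $B^T$, the $k$th component of the image of $y$ is $(Qy)_k+\omega y_{k'}$ with $|\omega|\ge7$. The corresponding term of (2.1) is thus at least

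$$7|y_ky_{k'}|-|y_k|\,|(Qy)_k|\ \ge\ 3|y_ky_{k'}|-\tfrac1{16}(Qy)_k^2 .$$

For small $\lambda$ we have $\|E\|,\|R\|\le2$, so $|Qy|^2\le8(|Ey|^2+|Ry|^2)$. Adding (2.4), we find that $\Psi_B(y)$ and $\Psi_{B^T}(y)$ are both at least

$$\tfrac12|Ey|^2+\Pi-\tfrac32|Ry|^2 .$$

By (2.6) this is nonnegative for small $\lambda$. $\square$

## 3 Breaking the symmetry among agents

Fix an integer $a\ge2$. We view a function $u$ on $\mathbb Z_a\times\mathbb Z_5$ as a family of *lanes* $\xi_g\in\mathbb R^5$, $g\in\mathbb Z_a$, with coordinates indexed by $0,\dots,4$. Let $Z$ be the subspace of $\mathbb R^5$ in which the coordinates sum to zero. Put $e=(1,-1,0,0,0)$, and let $e^j$ be its cyclic shift supported on $\{j,j+1\}$. Let $\alpha$ be the function with lane $0$ equal to $e$ and all other lanes zero. The symbol $\circ$ denotes the coordinatewise product.

**Definition 3.1** (rigidity). *A translation-invariant skew-symmetric matrix $\Omega$ on $\mathbb Z_a\times\mathbb Z_5$ is rigid if every $u$ with all lanes in $Z$ and $u\circ\Omega u=0$ is a multiple of a translate of $\alpha$.*

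We will build such a matrix from the operators $(D_j\xi)_i=\xi_{i+j}-\xi_{i-j}$, for which

$$D_1e=(-1,-1,1,0,1),\qquad D_2e=(0,0,-1,2,-1).\tag{3.1}$$

**Lemma 3.2** (a single lane). *Let $\eta\in Z$.*

(a) *If $\eta\circ D_2\eta=0$, then $\eta$ is a multiple of some $e^j$.*

(b) *If $\eta\circ(D_2\eta+D_1e)=0$, then $\eta=0$ or $\eta=\eta^*:=(0,0,1,0,-1)$.*

**Proof.** In (a), the products $\eta_i\eta_{i+2}$ are all equal. If they were nonzero, $\eta$ would be a nonzero constant, contrary to $\eta\in Z$. So they vanish, and the support of $\eta$ lies in two adjacent indices.

In (b), the equations are

$$\begin{gathered}\eta_0(\eta_2-\eta_3-1)=0,\qquad\eta_1(\eta_3-\eta_4-1)=0,\qquad\eta_2(\eta_4-\eta_0+1)=0,\\ \eta_3(\eta_0-\eta_1)=0,\qquad\eta_4(\eta_1-\eta_2+1)=0.\end{gathered}$$

Their sum gives $\eta_0+\eta_1=\eta_2+\eta_4=:s$, and so $\eta_3=-2s$.

If $s\ne0$, then $\eta_0=\eta_1=s/2$, $\eta_2=1-2s$ and $\eta_4=-1-2s$. This yields the contradiction $s=-4s$.

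Hence $s=0$. The first and third equations become $\eta_0(\eta_2-1)=0$ and $\eta_2(1-\eta_2-\eta_0)=0$. They force $\eta_0=0$ and $\eta_2\in\{0,1\}$. $\square$

**Lemma 3.3** (exclusion between lanes). *There are nonzero rationals $\beta_d=\beta_{-d}$, $d\in\mathbb Z_a\setminus\{0\}$, with the following property. For any $T\subset\mathbb Z_a$ with $|T|\ge2$ and any shifts $j_g$, the system*

$$\sum_{g'\in T\setminus\{g\}}\beta_{g-g'}\,t_{g'}\,(D_1e^{j_{g'}})_i=0\qquad\big(g\in T,\ \ i\in\{j_g,j_g+1\}\big)\tag{3.2}$$

*has no solution with all $t_g\ne0$.*

**Proof.** There are finitely many configurations $(T,(j_g))$. It suffices to show for each of them that such a solution forces $\beta$ to be a zero of some nonzero polynomial.

Consider first $\beta\equiv1$. Let $n_j$ be the number of lanes with shift $j$, let $m_j$ be the sum of their amplitudes $t_g$, and put $w=-\sum_jm_jD_1e^j$. Then (3.2) says that $w_{j_g}=w_{j_g+1}=t_g$. In particular $m_j=n_jw_j$. From (3.1),

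$$w_j=m_j+m_{j-1}-m_{j-2}-m_{j+1},\qquad w_j-w_{j+1}=2(m_{j-1}-m_{j+1})-(m_{j-2}-m_{j+2}).$$

Up to rotation, the shifts that occur fall into one of these cases.

- *One shift $j$.* Then $w_j=m_j=n_jw_j$ with $n_j\ge2$, so $t=0$.
- *Two shifts.* The equations $w_j=w_{j+1}$ give $m=0$, so $t=0$.
- *Four or five shifts.* Then $w\in Z$ is constant, so $t=0$.
- *Shifts $0,1,3$.* Then $m_1=m_0$, $m_3=-2m_0$ and $w_0=2m_0=2n_0w_0$, so $t=0$.
- *Shifts $0,1,2$.* Then $m_0=m_2=2m_1$ and $w_0=w_1=w_2=m_1$. Thus $t=0$ unless $(n_0,n_1,n_2)=(2,1,2)$.

Apart from the last exception, (3.2) has full column rank at $\beta\equiv1$. One of its maximal minors is then the required polynomial.

In the exceptional case, number the five lanes so that their shifts are $0,0,1,2,2$, and write $\beta_{kl}$ for the coefficient between lanes $k$ and $l$. For arbitrary $\beta$, the system includes

$$\begin{gathered}\beta_{12}t_2=\beta_{13}t_3,\qquad \beta_{12}t_2+\beta_{13}t_3=\beta_{14}t_4+\beta_{15}t_5,\\ \beta_{45}t_5=\beta_{34}t_3,\qquad\beta_{45}t_4=\beta_{35}t_3 .\end{gathered}$$

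When $t_3\neq0$, these imply

$$2\beta_{13}\beta_{45}=\beta_{14}\beta_{35}+\beta_{15}\beta_{34}.\tag{3.3}$$

Suppose (3.3) were an identity in the variables $\beta_{\pm d}$. The three perfect matchings of the lanes $1,3,4,5$ would then carry the same monomial. A choice of one edge from each matching is a star or a triangle, and the complement of a triangle is a star. So three edges at one lane would carry the same variable. This is impossible, since at most two lanes differ from a given lane by $\pm d$. $\square$

**Theorem 3.4** (existence of rigid interactions). *With $\beta$ as in Lemma 3.3, define*

$$(\Omega_1u)_g=K\,D_2\xi_g+\sum_{g'\ne g}\beta_{g-g'}D_1\xi_{g'} .\tag{3.4}$$

*Then $\Omega_1$ is rigid for all large $K$. For such $K$ and any translation-invariant skew-symmetric $\Omega_2$, the matrix $K'\Omega_1+\Omega_2$ is rigid for all large $K'$.*

**Proof.** Suppose rigidity fails along a sequence $K\to\infty$. Normalize the offending solutions and pass to a convergent subsequence. By Lemma 3.2(a), each lane tends to some $t_ge^{j_g}$.

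If $t_g\ne0$, then by (3.1) the vector $(\Omega_1u)_g$ is eventually nonzero at the three indices outside $\{j_g,j_g+1\}$. So $\xi_g$ is eventually an exact nonzero multiple of $e^{j_g}$. On its support $D_2\xi_g$ vanishes, and therefore so does the sum in (3.4). In the limit we obtain (3.2) for $T=\{g\mid t_g\neq0\}$, so $|T|=1$.

After translating and rescaling, we may assume that $\xi_0=e$ and that all other lanes tend to zero. For $g\ne0$, the vector $\eta_g=K\xi_g/\beta_g$ satisfies

$$\eta_g\circ\big(D_2\eta_g+D_1e+o(1)\big)=0.\tag{3.5}$$

If $|\eta_g|\to\infty$ along a subsequence, the preceding argument makes $\eta_g$ a nonzero multiple of some $e^j$. Then $D_1e+o(1)$ vanishes at two indices, contrary to (3.1). By Lemma 3.2(b), we may therefore assume that each $\eta_g$ tends to $0$ or $\eta^*$.

The equation at index $0$ of lane $0$ reads $\sum_{g\ne0}\beta_g^2(D_1\eta_g)_0=0$. Since $(D_1\eta^*)_0=1$, all the limits are zero. Now (3.5) forces $\eta_g$ eventually to vanish at the four indices where $D_1e\ne0$. As $\eta_g\in Z$, it vanishes entirely. Thus $u=\alpha$, a contradiction.

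For the last assertion, observe that

$$\Omega_1\alpha\ \text{ vanishes exactly at }(0,0),\ (0,1),\text{ and }(g,3)\text{ for }g\ne0.\tag{3.6}$$

As $K'\to\infty$, normalized solutions for $K'\Omega_1+\Omega_2$ can cluster only at nonzero multiples of translates of $\alpha$. After translation they must eventually be supported on the sites in (3.6). The zero sums in the lanes then make them multiples of $\alpha$. $\square$

## 4 Application to agents on a line

**Theorem 4.1** (transfer from chains to identical agents). *For each rational skew-symmetric $J$ there are an integer $r$, a rational rule $h^0$ of range $r$, and $\varepsilon_0>0$ with the following properties. The matrices $H_N^0$ have positive definite symmetric parts and uniformly bounded inverses. For any $(J,\varepsilon)$-chain $B$ with $\varepsilon\le\varepsilon_0$, copying the entries of $B^1$ onto prescribed diagonals gives a symmetric Toeplitz matrix $H^1$ of range $r$ such that, for $H=H^0+H^1$:*

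(a) *if $B$ is unsafe, some finite principal minor of $H$ is negative;*

(b) *if $B$ is safe, all finite principal minors of $H$ are positive.*

**Proof.** *Step 1: positions for the variables.* We use positions with distinct differences, a device familiar from hardness proofs for circulant graphs [6].

Put $g_i=4^i$ for $1\le i\le m$. Choose $a>10\cdot4^m$ prime to $10$, and let $q=5a$ and $r=2q$. Identify $(g,i)\in\mathbb Z_a\times\mathbb Z_5$ with $5g+ai\in\mathbb Z_q$. Then $\alpha$ becomes the $q$-periodic sequence with $\alpha_0=1$, $\alpha_a=-1$ and zeros at the other residues. Let

$$p_0=0,\qquad p_i=3a+5g_i\quad(1\le i\le m).$$

The *direct copy* of the chain places $(t,i)$ at the site $qt+p_i$. The *mirror copy* places it at $a-qt-p_i$. Let $S$ be the union of the two copies. The sources occupy the support of $\alpha$, and the registers occupy the residues $(\pm g_i,3)$.

Modulo $q$, the differences $p_i-p_j$ with $i\ne j$ have the forms

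$$(g_i,3),\qquad(-g_j,2),\qquad(g_i-g_j,0),\tag{4.1}$$

and they are pairwise distinct. The differences between a direct site and a mirror site have the forms $(0,4)$, $(g_i,2)$ and $(g_i+g_j,0)$. None of these occurs in (4.1), because $a$ is large and all $g_i\equiv1\pmod3$.

*Step 2: the matrices.* Let $\Omega_2$ be the sum of two translation-invariant skew-symmetric matrices on $\mathbb Z_q$. The first couples lanes $g,g'$ by $D_2$ whenever $g-g'\notin\{0,\pm g_1,\dots,\pm g_m\}$. The second has the entry $J_{ij}$ at the difference $p_i-p_j$, for distinct $i,j\ge1$.

By Theorem 3.4, choose integers $K,K'$ making $\Omega=K'\Omega_1+\Omega_2$ rigid. At the residues $(g,3)\notin S$ with $g\ne0$, the sequence $\Omega\alpha$ equals $2$. By (3.6), taking $K'$ large therefore also ensures

$$(\Omega\alpha)_k\ne0\quad\text{for all }k\notin S.\tag{4.2}$$

Lift $\Omega$ to a skew-symmetric Toeplitz matrix on $\mathbb Z$, using the differences in $(-q/2,q/2)$. Define

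$$(Lu)_k=u_k+u_{k+a}+\dots+u_{k+4a},\qquad H^0=\tfrac15L^TL+\Omega .$$

The diagonal of $H^0$ is $1$. The solutions of $Lu=0$ are exactly the $q$-periodic sequences with all lanes in $Z$. In particular, $u\cdot H^0u>0$ for every finitely supported $u\ne0$.

The symbol of $H^0$ has nonnegative real part. It has no zeros: a zero would give a nonzero real sequence with $Lu=\Omega u=0$, contradicting rigidity and (4.2). So its winding number is zero. For a banded Toeplitz matrix whose symbol has no zeros and has winding number zero, the inverses of all sufficiently large sections are uniformly bounded [5, Chapter 3]. Every $H^0_N$ is invertible, so the bound holds for all $N$.

Give $H^1$ the common diagonal entry of $B^1$. For $i\ne j$ and $|\tau|\le1$, put at the difference $p_i-p_j+q\tau$ the entry of $B^1$ between $(t+\tau,i)$ and $(t,j)$. All other entries are zero. By Step 1 and the definition of $\Omega$,

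$$H|_S=(B\oplus B^T)+\big(\tfrac15L^TL\text{ restricted to the source sites}\big),\tag{4.3}$$

with $B$ acting on the direct copy and $B^T$ on the mirror copy.

*Step 3: the unsafe case.* Put the periodic vector $y$ of Definition 2.2 on the direct copy, $-y$ on the mirror copy, and zero off $S$. The source values form $\alpha$, and $L\alpha=0$.

Truncate this sequence to an interval, obtaining $u$. By (4.3), $u\cdot Hu$ is a fixed negative multiple of the number of periods, plus a bounded error. It is therefore negative for a long interval. By (2.2), the restriction of $H$ to the support of $u$ is symmetric. A symmetric matrix that is not positive semidefinite has a negative principal minor, which proves (a).

*Step 4: good and bad windows.* Let $B$ be safe. By Theorem 1.2, we must rule out a finitely supported $u\ne0$ with $u_k(Hu)_k\le0$ for all $k$. For such a vector, $u\cdot Hu+\sum_k|u_k(Hu)_k|=0$. In other words,

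$$\sum_k\phi_k+\sum_ku_k(H^1u)_k=0,\qquad\text{where }\phi_k=\tfrac15(Lu)_k^2+|u_k(Hu)_k|\ge0.\tag{4.4}$$

We will choose $\delta\in(0,\frac14]$ first and $\varepsilon_0\le\delta$ afterward. Constants denoted by $C$ depend only on $q$ and $H^0$.

For $n\in\mathbb Z$, let $W_n=[n-10q,n+10q]$ and $\mu_n=\max_{k\in W_n}|u_k|$. Call $n$ *good* if there are $c\ne0$ and a *phase* $s\in\mathbb Z_q$ with

$$|u_k-c\,\alpha_{k-s}|<\delta|c|\quad\text{for all }k\in W_n .$$

Otherwise call $n$ *bad*, and put $\Sigma=\sum_{n\text{ bad}}\mu_n^2$. The window beginning at the last nonzero entry of $u$ is bad, so $\Sigma>0$.

In a good window the large entries determine the phase, so consecutive good integers have the same phase. Also $\mu_{n\pm1}\ge\mu_n/2$ when $n$ is good. Moving from an integer to the nearest bad one gives

$$\sum\{\mu_k^2\mid k\text{ is within }40q\text{ of a bad integer}\}\le C\Sigma .\tag{4.5}$$

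Next consider

$$\sum_{k=n-10q}^{n+10q-4a}\tfrac15(Lu)_k^2+\sum_{|k-n|\le q}|u_k(H^0u)_k| .$$

This is a continuous function of $u|_{W_n}$, homogeneous of degree two. If it vanishes, rigidity makes $u|_{W_n}$ a multiple of a translate of $\alpha$. The bad windows with $\mu_n=1$ form a compact set. Hence the expression is at least $\kappa\mu_n^2$ on every bad window, for some $\kappa=\kappa(\delta)>0$.

Replacing $H^0$ by $H$ changes the expression by at most $C\varepsilon\mu_n^2$. Each term belongs to boundedly many windows, so

$$\sum\{\phi_k\mid k\text{ is within }10q\text{ of a bad integer}\}\ge(\kappa/C-C\varepsilon)\,\Sigma .\tag{4.6}$$

*Step 5: the regular intervals.* Call an integer *regular* if there is no bad integer within distance $30q$. Let $I$ be a maximal interval of regular integers. It is finite, since $u$ has finite support. Translate so that its phase is $0$, and let $I^+$ be its $3q$-neighborhood.

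Select the cells of either copy whose sources lie in $I$. Let $y$ and $y'$ record the values of $u$ on the selected direct and mirror cells, with zeros on all other cells. We claim that

$$\sum_{k\in I^+}\phi_k+\sum_{k\in I}u_k(H^1u)_k\ \ge\ \Psi_B(y)+\Psi_{B^T}(y')-C\varepsilon\,\Sigma_I ,\tag{4.7}$$

where $\Sigma_I$ is the sum of $\mu_k^2$ over the integers within $5q$ of an endpoint of $I$.

Let $\tilde u$ equal $u$ on $S$ and zero elsewhere, and put $\Theta=\sum_{k\in I^+\setminus S}\mu_k|u_k|$. Every $k\in I^+$ is good, with phase $0$. By (4.2), for small $\delta$ we have $|(Hu)_k|\ge\kappa'\mu_k$ on $I^+\setminus S$, where $\kappa'>0$ depends only on $H^0$. Thus

$$\sum_{k\in I^+\setminus S}|u_k(Hu)_k|\ge\kappa'\Theta .\tag{4.8}$$

This term will pay for replacing $u$ by $\tilde u$. If $k$ is a selected register and $j\notin S$ is within $2q$ of $k$, then $j\in I^+$ and $|u_k|\le2\delta\mu_j$. The replacement is made in three places.

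1. For a selected register $k$, each of the five sums $(Lu)_{k-ia}$, $0\le i\le4$, contains $k$ and no other site of $S$. These sums are different for different registers. Expanding their squares gives
$$\sum_{k\in I^+}\tfrac15(Lu)_k^2\ \ge\ \sum_{\text{selected registers}}u_k^2-C\delta\Theta .$$

2. Replacing $|u_k(Hu)_k|$ by $|u_k(H\tilde u)_k|$ at the selected registers costs at most $C\delta\Theta$ in total.

3. Replacing $u$ by $\tilde u$ in $\sum_{k\in I}u_k(H^1u)_k$ costs at most $C\varepsilon\Theta$.

Fix $\delta$ so small that (4.8) absorbs these three errors. By (4.3), the remaining terms are those of $\Psi_B(y)+\Psi_{B^T}(y')$, except at the ends of $I$. Because $B^0$ does not couple different cells, the discrepancies there involve only entries of $B^1$. They total at most $C\varepsilon\Sigma_I$, and (4.7) follows.

*Step 6: summation.* Distinct maximal intervals are separated by a bad integer. Their neighborhoods $I^+$ are therefore disjoint from each other and from the index set in (4.6).

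By safety, the right side of (4.7) is at least $-C\varepsilon\Sigma_I$. By (4.5), $\sum_I\Sigma_I\le C\Sigma$, and the terms $u_k(H^1u)_k$ with $k$ not regular contribute at least $-C\varepsilon\Sigma$. Combining these estimates with (4.4) and (4.6), we get

$$0\ \ge\ (\kappa/C-C\varepsilon)\,\Sigma .$$

This is impossible once $\varepsilon_0$ is small enough. The choices of $\delta$ and $\varepsilon_0$ involved only $q$ and $H^0$, so (b) is proved. $\square$

**Proof of Theorem 1.3.** Apply Theorem 4.1 to the fixed matrix $J$ of Theorem 2.4. The resulting integer $r$, rule $h^0$, positions $p_i$, and rational threshold $\varepsilon_0$ do not depend on the machine. They are finitely many constants, which can be built into the algorithm.

Given a machine, compute its chain with a sufficiently small tolerance and form $H^0+H^1$. Divide by the common diagonal entry, which is rational and close to $1$. This gives a rational rule as close to $h^0$ as desired, and (a) and (b) follow from Theorems 2.4 and 4.1.

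For (c), the inverses of the $H_N^0$ are uniformly bounded, while $\|H_N-H_N^0\|\le(2r+1)\max_d|h_d-h_d^0|$. A Neumann series gives the conclusion when the tolerance is small enough. $\square$

The theorem also limits what sufficient conditions can achieve.

**Corollary 4.2** (incompleteness of stability criteria). *For the range $r$ of Theorem 1.3:*

(a) *The stable rational rules cannot be enumerated by an algorithm. Hence every sufficient condition that can be confirmed by a finite computation misses some stable rule.*

(b) *For an unstable rational rule, the least $N$ at which strong stability fails is not bounded by any computable function of the rule.*

(c) *It is undecidable whether all principal minors of all the $H_N$ are nonnegative.*

**Proof.** The unstable rules can be enumerated by computing minors. An enumeration of the stable ones, or a bound as in (b), would therefore decide stability. Part (c) follows from the strict inequalities in Theorem 1.3. $\square$

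The number of agents can also be traded for a time horizon.

**Corollary 4.3** (two agents over time). *Let two agents choose scalar controls $x_t\ge0$ and $x_t'\in\mathbb R$ for $t=1,\dots,N$, with respective costs*

$$\sum_t\big(\tfrac12x_t^2+x_tx_t'-v_tx_t\big),\qquad\sum_t\Big(\tfrac12x_t'^2-x_t'\sum_{s\ne t}h_{t-s}x_s-v_t'x_t'\Big).$$

*For rational rules of the range $r$ in Theorem 1.3, it is undecidable whether the open-loop Nash equilibrium is unique for every horizon $N$ and every tilt $(v,v')$.*

**Proof.** The second agent responds with $x'=(H_N-I)x+v'$. The equilibrium condition of the first is then $x\in E_N(v-v')$. $\square$

Two questions are not settled here. The first is the smallest range for which stability is undecidable; the proof gives no useful estimate. The second is whether it is also undecidable, for a rule known to be stable, if the Lipschitz constants of $E_N$ stay bounded as $N$ grows. That would require control of how solutions decay along the line, which the argument of Section 4 does not provide.
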